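# The Limits of Downlink Compression in Federated Learning with Sampled Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent parameter-free federated learning (FL) methods compress the uplink heavily but still send a full model to every sampled client. This paper asks how far that download can be reduced. We consider smooth nonconvex losses in sufficiently high dimension and at sufficiently small target accuracy $\epsilon$. In each round, $S$ of $N$ clients are sampled uniformly. Each receives at most $B$ bits per model coordinate, and the others receive nothing. We prove a round lower bound for all randomized first-order algorithms, allowing arbitrary encodings, client memory, uplink and local steps. We also construct an algorithm that uses at least two gradient queries and at most one uploaded vector per visit. With exact gradients, fixed $B$ and $S\le\sqrt N$, the two bounds give the round complexity
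$$\frac{L\Delta}{\epsilon^2}\cdot\frac NS\cdot 2^{-(1+o(1))\sqrt{2B\log_2N}},$$
where $L$ is the smoothness constant and $\Delta$ is the initial gap. When $B$ grows in proportion to $\log N$, the factor $\sqrt N$ of uncompressed variance reduction is recovered, up to $N^{o(1)}$, exactly when $B\ge\frac16\log_2N$. With gradient noise, the bounds still match up to $N^{o(1)}$ for all $B\le\frac16\log_2N$.

## 1. Introduction

Communication-efficient FL has largely concentrated on what clients upload. ParFreFL (Yan, Zhong & Zhang, 2026) exchanges one model-sized vector in each direction and needs no problem-dependent tuning. Its variant ComParFreFL also compresses the upload, with stepsizes that do not depend on the compression ratio. When 5% of the uploaded entries are kept, about 95% of the values exchanged with a client belong to the download. Any substantial further saving must therefore come from the downlink.

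Under full participation, the server can send compressed model increments, and the slowdown is proportional to the compression factor (Gruntkowska et al., 2024). Uplink compression is similarly benign under client sampling. With exact gradients and an unbiased compressor of variance parameter $\omega$, DASHA-PP needs $\mathcal O((1+(1+\omega)\sqrt N/S)L\Delta/\epsilon^2)$ rounds (Tyurin & Richtárik, 2023).

Downlink compression under client sampling is different, because a returning client has missed many updates. This difficulty is well known (Sattler et al., 2019; Dorfman et al., 2023). To our knowledge, its cost has not been determined for clients that keep state between visits.

We show that the cost is governed by a birthday phenomenon. A few clients happen to be sampled several times in quick succession. Only those clients can learn the current model accurately, and their frequency determines how fast training can proceed.

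### 1.1. Main Contributions

All results concern the high-dimensional model of Section 2.1, with a downlink cap on every visit, and sufficiently small $\epsilon$.

- We prove a lower bound for all randomized first-order algorithms, with explicit dependence on the downlink rate, population size, sample size, local steps and gradient noise. It places no restriction on encodings or on the span of the iterates.

- We construct **LadderFL**, which attains this bound up to $N^{o(1)}$ whenever $B\le\frac16\log_2N$ and two queries per visit are allowed. It keeps the normalized server step of ParFreFL and also has a parameter-free version.

- We identify two thresholds, both up to $N^{o(1)}$ factors in the round count. With exact gradients and $S\le\sqrt N$, the $\sqrt N$ rate requires $\frac16\log_2N$ bits per coordinate. When noise calls for $b$ client reports per update, with $\max\{S,\sqrt N\}\le b<N$, linear speedup requires $\log_2(N/b)$ bits per coordinate. In both cases, that many bits suffice.

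## 2. A Lower Bound for Downlink Compression

### 2.1. Problem Formulation

The objective is
$$f(\boldsymbol\theta)=\frac1N\sum_{i=1}^Nf_i(\boldsymbol\theta),\qquad f_i(\boldsymbol\theta)=\mathbb E_{\xi}[F_i(\boldsymbol\theta;\xi)],\qquad\boldsymbol\theta\in\mathbb R^d.$$
A client accesses its loss only through queries. A query at $\boldsymbol\theta$ returns $F_i(\boldsymbol\theta;\xi)$ and $\nabla F_i(\boldsymbol\theta;\xi)$ for a fresh sample $\xi$.

Round $t=1,\dots,T$ has three parts.

1. **Sampling:** A uniform set $\mathcal S_t$ of $S$ clients is drawn, independently across rounds. A pair $(i,t)$ with $i\in\mathcal S_t$ is a *visit*.
2. **Downlink:** The server sends each sampled client a string of $\lfloor Bd\rfloor$ bits. Different clients may receive different strings. Unsampled clients receive nothing.
3. **Local work and uplink:** Each sampled client makes up to $K$ adaptive queries and uploads an arbitrary message.

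The server then outputs $\widehat{\boldsymbol\theta}$. All parties have unlimited memory, share a random seed and know the problem parameters. We also grant a free round $0$, without downlink, in which every client makes $K$ queries and uploads the results. This covers the initialization of ParFreFL. That algorithm broadcasts its model to everyone, but only sampled clients use it.

Logarithms are in base two unless written $\ln$. Define
$$M=\frac{L\Delta}{\epsilon^2},\qquad b=\max\Big\{1,\frac{\sigma^2}{K\epsilon^2}\Big\},$$
$$\nu=\max\Big\{0,\log\frac Nb\Big\},\qquad \psi=\min_{k\in\{1,2,\dots\}}\Big\{\frac\nu k+\frac{(k-1)B}2\Big\}.\tag{1}$$
The arithmetic–geometric mean inequality, together with the choices $k=1$ and $k=\lceil\sqrt{2\nu/B}\rceil$ (for $\nu>0$), gives
$$\sqrt{2B\nu}-B/2\le\psi\le\min\{\nu,\sqrt{2B\nu}\}.\tag{2}$$

### 2.2. Development of the Hard Instance

**Forcing Accurate Queries.** The objective is a chain of links that must be opened in order. Opening link $j$ requires a query close to a random target $\boldsymbol w_j$. Every target occupies almost all $d$ coordinates.

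**Making the Download Necessary.** The global loss slopes toward the current target. A client that could follow this slope would need no download. We therefore split it into two shares. For each digit of the target, a client sees a random set containing about half of the possible values. The two shares have only the true digit in common, and all other contributions cancel in the average.

**Changing the Target at Every Scale.** Moving a target by distance $r$ uses about $r$ units of the initial gap. We redraw the digits of magnitude $r$ once every $r$ links, so every scale uses about the same share of the gap. A client then needs one very recent visit for the fine digits, a second visit in a longer window for the coarser digits, and so on.

### 2.3. Comparisons with Earlier Constructions

The chain and its hidden directions follow Carmon et al. (2020), and the Bernoulli noise follows Arjevani et al. (2023). Peng et al. (2026) also use shares that reveal little individually and average to an exact signal. Tyurin (2025) limits the luckiest worker by requiring it to receive several randomly sparsified coordinates. The new ingredient here is the multiscale moving target. It defeats every encoding and produces the sharp exponent $\psi$.

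### 2.4. Theoretical Results

**Assumption 1** (Smoothness and gap). *Each $\nabla f_i$ is $L$-Lipschitz, and $f(\boldsymbol 0)-\inf f\le\Delta$.*

**Assumption 2** (Stochastic gradient). *Each $\nabla F_i(\boldsymbol\theta;\xi)$ has mean $\nabla f_i(\boldsymbol\theta)$ and variance at most $\sigma^2$.*

Write $\Gamma=2^{C(1+\sqrt\psi)}$, where $C$ is a sufficiently large universal constant. Since $\psi\le\log N$, we always have $\Gamma=N^{o(1)}$.

**Theorem 1.** *Let $N\ge2$, $1\le S\le N$, $K\ge1$, $B>0$, $\sigma\ge0$ and $M\ge\Gamma2^\psi$. Suppose that*
$$T\le\frac M\Gamma\left[\frac bS+\Big(1+\frac1B\Big)\Big(1+\frac N{S\,2^\psi}\Big)\right]\tag{3}$$
*and that $d$ is sufficiently large in terms of the other parameters. Then every $T$-round algorithm has an instance satisfying Assumptions 1 and 2 on which*
$$\Pr\big(\|\nabla f(\widehat{\boldsymbol\theta})\|\ge2\epsilon\big)\ge0.7.$$

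**Remark 1.** In particular, $\mathbb E\|\nabla f(\widehat{\boldsymbol\theta})\|>\epsilon$. The instance has only two distinct local objectives. The theorem remains true if the entire sampling schedule is announced in advance.

**Proof Sketch.** Ignore factors of $\Gamma$, and suppose that the algorithm spends $w$ visits per link. The client that opens a link must have had its $n$th preceding visit within the last $2^{nB}$ links, for $n=1,\dots,k-1$. It must also obtain an informative sample, which has probability about $1/b$. Progress therefore requires
$$\frac wb\prod_{n=1}^{k-1}\frac{w\,2^{nB}}N\gtrsim1.$$
Solving for $w$ and optimizing over $k$ gives $w\gtrsim N2^{-\psi}$. Appendix B contains the proof.

## 3. A Matching Algorithm

A normalized update moves the model by at most $\gamma$, whatever the loss. The server can therefore plan its messages in advance.

LadderFL maintains anchors $\boldsymbol z_0,\dots,\boldsymbol z_p$. Anchor $\boldsymbol z_a$ is the model rounded at resolution $2^a\gamma$, and it is refreshed every $2^a$ updates. Every client learns $\boldsymbol z_p$, while repeatedly sampled clients learn finer anchors. The gradient estimate follows the identity
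$$\nabla f(\boldsymbol z_0)=\nabla f(\boldsymbol z_p)+\sum_{a<p}\big(\nabla f(\boldsymbol z_a)-\nabla f(\boldsymbol z_{a+1})\big).$$

The main obstacle is bias. A client that knows a fine anchor now is likely to know the next one, so the model could overfit a small group. LadderFL thins the ready clients so that successive reporting sets are *exactly independent*. This costs only a factor of two.

Given a batch parameter $b\ge1$, define $\psi$ by (1) and set
$$\bar\psi=\min\{\psi,\tfrac12\log N\},\qquad r=\Big\lceil\frac{\sqrt{\bar\psi}+9}B\Big\rceil,$$
$$h=\lfloor rB\rfloor-7,\qquad p=\max\Big\{0,\Big\lfloor\bar\psi-9\sqrt{\bar\psi}-9\Big\rfloor\Big\}.$$
Let $\mathcal N_a$ be a fixed maximal $2^a\gamma$-separated subset of $\mathbb R^d$ containing the origin. A *slot of density $\pi$* is a group of rounds in which the server selects every client independently with probability $\pi$. Lemma 6 implements slots using uniform sampling.

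---

**Algorithm 1** LadderFL

**Require:** number of updates $I$, stepsize $\gamma$, batch parameter $b$, and $\boldsymbol\theta^0=\boldsymbol 0$.

For $n=0,\dots,I-1$:

1. For each $a\le p$ with $2^a\mid n$, set $\boldsymbol z_a$ to a nearest point of $\mathcal N_a$ to $\boldsymbol\theta^n$.
2. If $2^p\mid n$, wait until every client has had $r+\lceil b/N\rceil$ visits. The first $r$ deliver $\boldsymbol z_p$. Each of the next $\lceil b/N\rceil$ returns a $K$-sample gradient at $\boldsymbol z_p$. Let $\boldsymbol v_p$ be the average of these gradients.
3. For each $a<p$ with $2^a\mid n$:
   - The *stages* of level $a$ are the integers $m\ge0$ with $a_m:=a+mh<p$. In decreasing order of $m$, run each stage with $2^{a_m}\mid n$.
   - A run of stage $m$ uses $r$ slots of density $2^{a_m-p}$. They carry the $r$ pieces of a description of $\boldsymbol z_{a_m}$ relative to $\boldsymbol z_{\min\{a_m+h,p\}}$. Stage $0$ also describes $\boldsymbol z_{a+1}$.
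   - A client is *ready* if it was selected in every slot of the latest run of every stage of level $a$. Thin the ready clients as in Lemma 7, so that each client reports with probability $\pi_a=\frac12\prod_m2^{-r(p-a_m)}$.
   - During the last slot, each reporting client uploads an estimate of $\nabla f_i(\boldsymbol z_a)-\nabla f_i(\boldsymbol z_{a+1})$, using $\lfloor K/2\rfloor$ samples at each point. Let $\boldsymbol v_a$ be the sum of the reports divided by $N\pi_a$.
4. Set $\boldsymbol g^n=\sum_{a\le p}\boldsymbol v_a$ and $\boldsymbol\theta^{n+1}=\boldsymbol\theta^n-\gamma\boldsymbol g^n/\|\boldsymbol g^n\|$, with $\boldsymbol 0/0=\boldsymbol 0$.

---

### 3.1. Theoretical Results

**Theorem 2.** *Let $N\ge2$, $K\ge2$ and $I\ge2^{\bar\psi}$, and let $d$ be sufficiently large in terms of $N$ and $B$. Under Assumptions 1 and 2, LadderFL respects the downlink cap and satisfies*
$$\frac1I\sum_{n<I}\mathbb E\|\nabla f(\boldsymbol\theta^n)\|\le\frac\Delta{\gamma I}+\mathcal O\Big((1+\psi)\Big(L\gamma+\frac\sigma{\sqrt{bK}}\Big)\Big).$$
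*Its expected number of rounds is at most*
$$2^{\mathcal O(1+\sqrt\psi)}\,I\left[\frac bS+\Big(\log N+\frac1B\Big)\Big(1+\frac N{S\,2^{\bar\psi}}\Big)\right].\tag{4}$$

**Remark 2.** For $I\ge\sqrt N$, the choices $\gamma=I^{-1/2}$ and $b=\max\{1,I/K\}$ use no problem parameters. They give error $\mathcal O((\Delta+L+\sigma)\log N/\sqrt I)$, with a stepsize independent of $B$.

Let $T^\star$ be the least $T$ such that, in all sufficiently large dimensions, some $T$-round algorithm achieves $\|\nabla f(\widehat{\boldsymbol\theta})\|\le\epsilon$ with probability at least $2/3$ on every instance.

**Corollary 1.** *Let $K\ge2$ and $M\ge\Gamma2^\psi$. If $B\le\frac16\log N$ or $b\ge\sqrt N$, then $T^\star$ equals*
$$M\left[\frac bS+\Big(1+\frac1B\Big)\Big(1+\frac N{S\,2^\psi}\Big)\right]$$
*up to a factor $2^{\mathcal O(1+\sqrt\psi)}\log N$. Moreover, the following hold as $N\to\infty$ with $K\ge2$ and $M\ge N^2$.*

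1. *If $\sigma=0$, $S\le\sqrt N$ and $B$ is fixed, then $T^\star=\frac{MN}S\,2^{-(1+o(1))\sqrt{2B\log N}}$.*
2. *If $\sigma=0$, $S\le\sqrt N$ and $B=\beta\log N$ for fixed $\beta>0$, then $T^\star\le N^{1/2+o(1)}M/S$ if and only if $\beta\ge1/6$.*
3. *If $b=N^\tau$ for fixed $\tau\in[1/2,1)$, $S\le b$ and $B=\beta\log N$ for fixed $\beta>0$, then $T^\star\le N^{o(1)}\frac{L\Delta\sigma^2}{SK\epsilon^4}$ if and only if $\beta\ge1-\tau$.*

**Remark 3.** In the same limit, fixed $B$ gives $T^\star=N^{1+o(1)}M/S$ for every $b\le N$. Once $K\ge\sigma^2/(N\epsilon^2)$, further local steps thus save only a subpolynomial factor.

### 3.2. Comparisons with Existing Results

*Table 1.* Bounds with exact gradients. Here $q$ is the contraction parameter and $\omega$ is the variance parameter of a compressor. The last row assumes $B\le\frac16\log N$ and omits $N^{o(1)}$ factors.

| Result | Participation | Compression | Scope | Bound |
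|---|---|---|---|---|
| Huang et al. (2022) | Full | Contractive | Zero-respecting algorithms | $\Omega(M/(1-q^2))$ rounds |
| Gruntkowska et al. (2024) | Full | Downlink sparsifiers | Zero-respecting algorithms | $\Omega((1+\omega)M)$ rounds |
| Peng et al. (2026) | One component per query | None | Randomized algorithms | $\Omega(N+\sqrt NM)$ queries |
| Tyurin & Richtárik (2023) | Sampled | Unbiased uplink | Upper bound | $\mathcal O(M+(1+\omega)\sqrt NM/S)$ rounds |
| **This paper** | Sampled | Any downlink code | Randomized algorithms, tight | $M(1+\frac1B)(1+\frac N{S2^\psi})$ rounds |

At a constant compression factor, the earlier compression lower bounds show a constant slowdown. Theorem 1 shows that a constant number of downlink bits per coordinate costs a factor $N^{1/2-o(1)}$ when $S\le\sqrt N$.

We do not use the $N$-independent rates stated for ParFreFL and ComParFreFL as benchmarks. Their Lemma 2 applies the momentum recursion to every client in every round, whereas their algorithms freeze unsampled clients. None of our results relies on those rates.

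## 4. Numerical Illustration

We report no experiments. For $\sigma=0$, $S\le\sqrt N$ and $B=\beta\log N$ with $\beta\le1/6$, Corollary 1 gives
$$\frac{ST^\star}M=N^{E(\beta)+o(1)},\qquad E(\beta)=\max_{k\ge1}\Big\{1-\frac1k-\frac{(k-1)\beta}2\Big\}.$$
The exponent is piecewise linear, with corners at $\beta=2/(k(k+1))$:

| $\beta$ | $1/6$ | $1/10$ | $1/15$ | $1/21$ | $1/28$ | $\to0$ |
|---|---|---|---|---|---|---|
| $E(\beta)$ | $1/2$ | $3/5$ | $2/3$ | $5/7$ | $3/4$ | $\to1$ |

## 5. Conclusions

In the high-dimensional worst case, preserving the uncompressed $\sqrt N$ rate under client sampling requires a downlink precision that grows like $\log N$. Below that threshold, we have determined the slowdown up to subpolynomial factors.

The lower bound assumes a cap on each visit. It does not cover average bit budgets, server-chosen clients or clients that listen while unsampled. LadderFL establishes attainability, but its nets are not computationally efficient and its constants are large.

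## Impact Statement

This work is theoretical. It may help in assessing how limited download bandwidth affects federated training.

# A. Related Work

**Compressed Federated Learning.** SCAFCOM (Huang et al., 2024), DASHA-PP and ComParFreFL combine client sampling with uplink compression. On the downlink, Sattler et al. (2019) cache missed updates for returning clients. DoCoFL (Dorfman et al., 2023) separates the model into an anchor and a correction, and lets clients download the anchor before their participation round. LadderFL uses this decomposition at many scales, and every download takes place during a random visit.

**Lower Bounds.** The closest downlink bounds are those of Gruntkowska et al. (2024) and Tyurin (2025). They concern zero-respecting methods, random sparsifiers and workers that are always reachable. Tyurin's bound also covers identical local objectives, which ours does not. Without compression, Peng et al. (2026) show that the $\sqrt N$ query complexity of PAGE (Li et al., 2021) is optimal under individual smoothness.

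**Other Tools.** Our telescoping estimator is a form of nested variance reduction (Zhou et al., 2018). The waiting time $N^{1-1/k}$ for a $k$-fold coincidence is classical (Klamkin & Newman, 1967). Thinning a dependent process to obtain a product measure is in the spirit of Liggett et al. (1997).

# B. Proof of Theorem 1

Notation is local to each appendix, and $C$ denotes universal constants. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Parameters.** Fix an integer $k\ge1$, to be chosen at the end, and put
$$\kappa=(k-1)B,\qquad g=8+\lceil\sqrt\kappa\rceil,\qquad R=2^g,\qquad\Lambda=R/8.$$
For $0\le n<k$, let $m(n)$ be the least integer $m\ge0$ with
$$(m+1)(g-4)\ge nB+4.\tag{5}$$
Set $\ell=m(k-1)+1$ and $\eta=1/(2\ell g)$. Minimality in (5) gives
$$m(0)=0,\qquad\ell\le\sqrt\kappa+2,\qquad R^{m(n)}\le2^{nB+4\ell}.\tag{6}$$
The number of links $J$ is a positive multiple of $R^{\ell-1}$. The variable is $(\boldsymbol y,\boldsymbol x)\in\mathbb R^{d_1}\times(\mathbb R^{d_2})^J$, so $d=d_1+Jd_2$. We choose $J$ first, then $d_2$, and finally any sufficiently large $d_1$.

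**Targets and shares.** For $0\le m<\ell$ and $0\le e<J/R^m$, *block* $(m,e)$ consists of links $eR^m+1,\dots,(e+1)R^m$. For every block and coordinate $c\le d_1$, draw an independent uniform digit $a_{m,e,c}\in\{0,\dots,\Lambda-1\}$. The target of link $j$ has coordinates
$$w_{j,c}=\sum_{m<\ell}a_{m,\lfloor(j-1)/R^m\rfloor,c}\,R^m.$$

For each digit $a$, draw two vectors $\zeta^1,\zeta^2\in\{\pm1\}^\Lambda$. Set $\zeta^1_a=\zeta^2_a=1$. For $v\ne a$, let $\zeta^1_v=-\zeta^2_v$ be independent uniform signs. Then $(\zeta^1+\zeta^2)/2$ is the indicator vector of $a$.

Split the clients into two groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$.

**Slopes.** Let $\varphi$ be smooth, even and $R$-periodic, with $\varphi(0)=0$ and $|\varphi''|\le C$. On $[0,R/2]$, its derivative lies in $[0,1]$, vanishes on $[0,1/8]$, and equals $1$ on $[1/4,3R/8]$. Let $\varphi_\infty$ be the even function that agrees with $\varphi$ on $[0,1/4]$ and has slope $1$ afterwards. For a client $i$ in group $\iota$, define
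$$H^i_{m,e}(\boldsymbol y)=\frac N{2N_\iota}\frac{(2R)^m}{d_1}\sum_{c}\sum_{v<\Lambda}\zeta^\iota_{m,e,c,v}\,\varphi\Big(\frac{\sqrt{d_1}y_c}{R^m}-v\Big),$$
$$H_\infty(\boldsymbol y)=\frac{(2R)^\ell}{d_1}\sum_c\varphi_\infty\Big(\frac{\sqrt{d_1}y_c}{R^\ell}\Big).$$
In the client average $\bar H_{m,e}$, only the term $v=a_{m,e,c}$ survives, with coefficient $(2R)^m/d_1$. In particular, $0\le\bar H_{m,e}\le2^mR^{m+1}$.

**Gates.** Define
$$G_j(\boldsymbol y)=1-\chi\Big(\frac1{\eta d_1}\sum_c\chi\big(4|\sqrt{d_1}y_c-w_{j,c}|-1\big)-1\Big).$$
We say that $\boldsymbol y$ *hits* link $j$ if at most $2\eta d_1$ coordinates satisfy $|\sqrt{d_1}y_c-w_{j,c}|\ge1/2$. If $\boldsymbol y$ does not hit link $j$, then $G_j$ vanishes in a neighborhood of $\boldsymbol y$.

**The chain.** Let $\boldsymbol s\in\mathbb R^J$, and let $\lambda_j$ be the largest $R^m$ with $m<\ell$ that divides $j$. Link $j$ is *off* if $|s_j|\le1$, *on* if $s_j\ge1+\lambda_j$, and *moving* otherwise.

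Put $\vartheta_{m,0}=\pi/2$ and $\vartheta_{m,e}=\frac\pi2\chi((s_{eR^m}-1)/R^m)$ for $e\ge1$. The weights
$$\omega_{m,e}(\boldsymbol s)=\sin^2\vartheta_{m,e}\prod_{e'>e}\cos^2\vartheta_{m,e'}$$
are nonnegative and sum to one for each $m$.

Let $A=C_02^\ell R$ and $\delta=c_0\eta^2$, where $C_0$ is a large universal constant and $c_0$ is a small one. Choose smooth functions $V_j$ and $\Phi$ as follows.

- $V_j(0)=0$, $-A\le V_j'\le0$ and $|V_j''|\le CA$. The derivative equals $-A$ wherever link $j$ is moving, and vanishes on $[-1/2,1/2]\cup[\lambda_j+2,\infty)$.
- $0\le\Phi\le4$, $0\le\Phi'\le1$ and $|\Phi''|\le C$, with $\Phi'=1$ on $[-1,1]$.

Define
$$P_i(\boldsymbol y,\boldsymbol s)=H_\infty(\boldsymbol y)+\sum_{m,e}\omega_{m,e}(\boldsymbol s)H^i_{m,e}(\boldsymbol y)+\sum_jV_j(s_j)-\sum_{j<J}\chi(s_{j+1}-1)\Phi(s_j),$$
$$Q(\boldsymbol y,\boldsymbol s)=\delta\sum_j\omega_{0,j-1}(\boldsymbol s)\,G_j(\boldsymbol y)\,\Phi(s_j).$$

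**Hidden directions and noise.** Set $\mu=\delta/(2R^\ell)$ and $X=(Z+1)/\mu$. Here $Z=C\sqrt J\,2^\ell R^2$ is the bound on $\|\nabla_{\boldsymbol s}(P_i-Q)\|$ obtained in the proof of Lemma 3. Define
$$\Pi(\boldsymbol x)=\frac{\boldsymbol x}{\|\boldsymbol x\|}\int_0^{\|\boldsymbol x\|}\big(1-\chi(z/X-1)\big)\,dz.$$
This map is the identity for $\|\boldsymbol x\|\le X$. It satisfies $\|\Pi\|\le2X$, $\|D\Pi\|\le1$ and $\|D^2\Pi\|\le C/X$.

Draw independent uniform unit vectors $\boldsymbol u_j\in\mathbb R^{d_2}$ and set $s_j(\boldsymbol x)=\langle\boldsymbol u_j,\Pi(\boldsymbol x)_j\rangle$. For $\xi\sim\mathrm{Bernoulli}(\rho)$, let
$$\widehat F_i(\boldsymbol y,\boldsymbol x;\xi)=P_i(\boldsymbol y,\boldsymbol s(\boldsymbol x))-\frac\xi\rho\,Q(\boldsymbol y,\boldsymbol s(\boldsymbol x))+\frac\mu2\|\boldsymbol x\|^2.$$

**Scaling.** Take $L_0$ and $\Delta_0$ from Lemma 3, and put
$$D=\frac{16L_0\Delta_0}{\delta^2}=2^{\mathcal O(1+\sqrt\kappa)},\qquad\varrho=\frac{4\epsilon L_0}{L\delta},\qquad\frac1\rho=1+\frac{\sigma^2}{D\epsilon^2}.$$
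Assume $M\ge DR^{\ell-1}$. Let $J$ be the largest multiple of $R^{\ell-1}$ not exceeding $M/D$, so that $J\ge M/(2D)$. Define
$$F_i(\boldsymbol\theta;\xi)=\frac{L\varrho^2}{L_0}\widehat F_i(\boldsymbol\theta/\varrho;\xi).$$
This multiplies gradients by $4\epsilon/\delta$. By Lemma 3, each $f_i$ is $L$-smooth, the gap is at most $DJ\epsilon^2/L\le\Delta$, and the variance is at most $\sigma^2$. Moreover,
$$|s_J|\le1\quad\Longrightarrow\quad\|\nabla f\|\ge2\epsilon.\tag{7}$$
From now on, queries are described in the unscaled variables.

**The truncated run.** Draw all noise bits in advance, $K$ for each client and round. Order the queries by round, then client, then local step. Let $\widehat F_i^{[j]}$ be $\widehat F_i$ with $s_{j'}(\boldsymbol x)$ replaced by zero for every $j'>j$.

Run the algorithm with a counter $j$, initially zero. If $j<J$ and a query hits link $j+1$ with $\xi=1$, that query *opens* the link and the counter increases by one. Every query is answered using $\widehat F_i^{[j]}$ at the resulting counter value. Let $\tau_j$ be the round in which link $j$ opens, with $\tau_0=0$.

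By Lemmas 4 and 5, the following hold together with probability at least $0.8$.

- The true and truncated runs agree, and the output has $|s_J|<1/2$ unless all links open.
- For every $n<k$, the client that opens a link $j$ of block $(m(n),e)$ has at least $n+1$ visits in the rounds $(\tau_{eR^{m(n)}},\tau_j]$.

Suppose that these statements hold and all links open. Taking $n=0$ shows that $\tau_j>\tau_{j-1}$ for every $j$. Taking $n=k-1$ gives
$$T\ge kJ/R^{\ell-1}.\tag{8}$$

**Counting useful visits.** Put $\Omega_m=2\ell R^mT/J$. Call block $(m,e)$ *slow* if $\tau_{(e+1)R^m}-\tau_{eR^m}>\Omega_m$. The durations at each level sum to at most $T$, so slow blocks of one level contain at most $J/(2\ell)$ links. Hence at least $J/2$ links lie in no slow block.

Call a visit $(i,t)$ *useful* if both of the following hold:

- At least one of its $K$ noise bits equals one.
- Client $i$ is sampled in some rounds $t>t_1>\dots>t_{k-1}\ge1$ with $t-t_n\le\Omega_{m(n)}$ for every $n$.

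Each link in no slow block is opened during a useful visit, and these visits are distinct. Thus the number $U$ of useful visits is at least $J/2$.

However, $U$ depends only on the sampling and the noise bits. The noise condition has probability at most $\min\{1,K\rho\}\le D/b$. Let $k_m$ count the indices $n\in\{1,\dots,k-1\}$ with $m(n)=m$. For fixed $t$, the number of admissible tuples is at most
$$\prod_m\frac{\Omega_m^{k_m}}{k_m!}\le\frac{\ell^{k-1}}{(k-1)!}\prod_{n=1}^{k-1}\Omega_{m(n)}.$$
Define
$$W_k=k\,b^{1/k}N^{1-1/k}\,2^{-(k-1)B/2}.$$
Using (6) and $k^k/(k-1)!\le6^k$, we obtain
$$\mathbb EU\le NT\Big(\frac SN\Big)^k\frac Db\,\frac{(2\ell^216^\ell T/J)^{k-1}}{(k-1)!}\,2^{Bk(k-1)/2}\le J\Big(\frac{12D\ell^216^\ell\,ST}{JW_k}\Big)^k.$$
If the last base is at most $1/20$, Markov's inequality gives $\Pr(U\ge J/2)\le0.1$.

Together with (7) and (8), this shows that the output has gradient norm at least $2\epsilon$ with probability at least $0.7$ whenever
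$$T\le\frac{JW_k}{240D\ell^216^\ell S}\qquad\text{or}\qquad T<\frac{kJ}{R^{\ell-1}}.\tag{9}$$
Averaging over the random instance gives a fixed instance with the same property.

**Choosing $k$.** The bracket in (3) is a sum of three terms. It suffices to treat the largest.

- For $b/S$, take $k=1$, so that $W_1=b$.
- For $1+1/B$, take $k=\lceil1/B\rceil$. Then $\kappa<1$ and $R^{\ell-1}=\mathcal O(1)$, and we use the second condition in (9).
- For $(1+1/B)N/(S2^\psi)$, let $k^\star$ attain the minimum in (1) and take $k=\max\{k^\star,\lceil1/B\rceil\}$. Then $\nu/k+\kappa/2\le\psi+1/2$, so $W_k\ge(1+1/B)N2^{-\psi}/3$.

If $k^\star\ge2$, comparison with $k^\star-1$ gives $(k^\star-1)B/2\le\nu/k^\star$, and hence $(k^\star-1)B\le\psi$. Thus $\kappa\le\max\{\psi,1\}$ in all three cases. For a large enough constant in $\Gamma$, the hypothesis $M\ge\Gamma2^\psi$ implies $M\ge DR^{\ell-1}$, and (3) implies (9). $\square$

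## B.1. Proof of Technical Lemmas

**Lemma 1.** *Along any line in $\boldsymbol s$ traversed at speed at most one,*
$$\sum_e|\dot\omega_{m,e}|\le CR^{-m},\qquad\sum_e|\ddot\omega_{m,e}|\le CR^{-2m}.$$

*Proof.* Suppress $m$, and consider the unit vector $\Xi=\bigotimes_{e\ge1}(\cos\vartheta_e,\sin\vartheta_e)$. The weight $\omega_e$ is the sum of squares of the entries whose last sine factor is in position $e$. The entry with no sine factor gives $\omega_0$. By Cauchy–Schwarz,
$$\sum_e|\dot\omega_e|\le2\|\dot\Xi\|,\qquad\sum_e|\ddot\omega_e|\le2\|\ddot\Xi\|+2\|\dot\Xi\|^2.$$
The tensors obtained by rotating different subsets of the factors through a right angle are orthonormal. Therefore
$$\|\dot\Xi\|^2=\sum_e\dot\vartheta_e^2,\qquad\|\ddot\Xi\|^2\le\sum_e\ddot\vartheta_e^2+3\Big(\sum_e\dot\vartheta_e^2\Big)^2.$$
Finally, $|\dot\vartheta_e|\le CR^{-m}|\dot s_{eR^m}|$ and $|\ddot\vartheta_e|\le CR^{-2m}\dot s_{eR^m}^2$. $\square$

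**Lemma 2.** *Let $a_0,\dots,a_{\ell-1}\in\{0,\dots,\Lambda-1\}$ and $w=\sum_ma_mR^m$. If $|z-w|\ge1/4$, then*
$$\Big|2^\ell\varphi_\infty'(z/R^\ell)+\sum_{m<\ell}2^m\varphi'(z/R^m-a_m)\Big|\ge1.$$

*Proof.* Put $w^{(m)}=\sum_{m'\ge m}a_{m'}R^{m'}$, with $w^{(\ell)}=0$. By periodicity, the argument of term $m$ can be replaced by $(z-w^{(m)})/R^m$. We have $0\le w-w^{(m)}\le R^m/8$. Hence $z-w^{(m)}$ has the sign of $z-w$ whenever its magnitude exceeds $R^m/8$.

Let $m\le\ell$ be the largest index with $|z-w^{(m)}|\ge R^m/4$. It exists because $w^{(0)}=w$. If $m<\ell$, then
$$|z-w^{(m)}|\le|z-w^{(m+1)}|+R^{m+1}/8\le3R^{m+1}/8.$$
So, whether or not $m=\ell$, term $m$ equals $2^m\operatorname{sign}(z-w)$.

Each higher term has an argument of magnitude below $1/4$, and therefore vanishes or has the same sign. The lower terms have total magnitude at most $2^m-1$. $\square$

**Lemma 3.** *Let $\widehat f_i=\mathbb E_\xi\widehat F_i$ and $\widehat f=\frac1N\sum_i\widehat f_i$. For every choice of digits, signs and directions:*

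1. *Each $\widehat f_i$ is $L_0$-smooth, where $L_0=C2^\ell R^2$.*
2. *The variance of $\nabla\widehat F_i$ is at most $1/\rho-1$.*
3. *$\widehat f(\boldsymbol 0)-\inf\widehat f\le\Delta_0J$, where $\Delta_0=C\ell2^\ell R$.*
4. *If $|s_J(\boldsymbol x)|\le1$, then $\|\nabla\widehat f(\boldsymbol y,\boldsymbol x)\|\ge\delta/2$.*

*Proof.* **Parts 1 and 2.** Direct differentiation gives
$$|H^i_{m,e}|\le C2^mR^{m+2},\qquad\|\nabla H^i_{m,e}\|,\ \|\nabla^2H^i_{m,e}\|\le C2^mR,$$
$$\|\nabla^2H_\infty\|\le C,\qquad\|\nabla G_j\|\le C/\eta,\qquad\|\nabla^2G_j\|\le C/\eta^2.$$
By Lemma 1 and the product rule, $\sum_e\omega_{m,e}H^i_{m,e}$ has gradient and Hessian norms at most $C2^mR^2$. In the same way, $\|\nabla Q\|\le C\delta/\eta$ and $\|\nabla^2Q\|\le C\delta/\eta^2$. Choose $c_0\le1/2$ so that $\|\nabla Q\|\le\eta/2$. Since $\|D\Pi\|\le1$, this proves part 2.

The last two sums in $P_i$ have a tridiagonal Hessian with entries at most $CA$, and gradient norm at most $CA\sqrt J$. Consequently,
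$$\|\nabla^2(P_i-Q)\|\le C2^\ell R^2,\qquad\|\nabla_{\boldsymbol s}(P_i-Q)\|\le Z.$$
Composition with $\Pi$ and the quadratic term add at most $CZ/X+\mu\le C$ to the Hessian norm. This proves part 1.

**Part 3.** We have $\widehat f(\boldsymbol 0)\le2^\ell R^\ell\le2^\ell RJ$. Since $H_\infty$ and all $\bar H_{m,e}$ are nonnegative,
$$\inf\widehat f\ge-A\sum_j(\lambda_j+2)-4J-4\delta.$$
Now use $\sum_j\lambda_j\le\ell J$.

**Part 4.** Write $\Psi=\frac1N\sum_iP_i-Q$, and suppose that link $J$ is off. We claim that either $\|\nabla_{\boldsymbol y}\Psi\|\ge\delta$, or some $j$ satisfies
$$s_j\le R^\ell\quad\text{and}\quad\partial_{s_j}\Psi\le-\delta.\tag{10}$$

Suppose first that some link $j$ is moving. The last sum in $P_i$, with its minus sign, is nonincreasing in every coordinate. Lemma 1 and the bound on $\bar H_{m,e}$ give
$$\partial_{s_j}\Psi\le-A+C2^\ell R+1\le-1$$
for large $C_0$. Thus (10) holds.

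If no link is moving, all weights and all factors $\chi(s_j-1)$ have zero derivative. Every off link then satisfies
$$\partial_{s_j}\Psi\le-\delta\,\omega_{0,j-1}G_j(\boldsymbol y)-\chi(s_{j+1}-1),$$
where the last term is absent for $j=J$. If an off link is followed by an on link, (10) holds.

Otherwise, for some $j\le J$, exactly links $1,\dots,j-1$ are on. At each level, the block containing $j$ then has weight one. Count the coordinates with $|\sqrt{d_1}y_c-w_{j,c}|\ge1/4$.

- If there are at most $\eta d_1$, then $G_j(\boldsymbol y)=1$ and (10) holds.
- If there are more, Lemma 2 gives $\|\nabla_{\boldsymbol y}\Psi\|\ge\sqrt\eta-\eta/2\ge\delta$.

This proves the claim.

If $\|\boldsymbol x\|>X$, then $\|\nabla_{\boldsymbol x}\widehat f\|\ge\mu X-Z=1$. If $\|\boldsymbol x\|\le X$ and (10) holds, the derivative along $\boldsymbol u_j$ in block $j$ of $\boldsymbol x$ is $\partial_{s_j}\Psi+\mu s_j\le-\delta/2$. In the remaining case, $\|\nabla_{\boldsymbol y}\widehat f\|\ge\delta$. $\square$

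The next two lemmas use the following fact. The *data* of a link are the digits and signs of the blocks containing it. In $\widehat F_i^{[j]}$, every weight $\omega_{m,e}$ with $eR^m>j$ vanishes. Thus $\widehat F_i^{[j]}$ involves only $\boldsymbol u_1,\dots,\boldsymbol u_j$ and the data of links up to $j+1$. It follows that:

> **(★)** The truncated run, up to the opening of link $j$ but excluding the answer to that query, is determined by the seed, the sampling, the noise bits, $\boldsymbol u_1,\dots,\boldsymbol u_{j-1}$ and the data of links up to $j$. If link $j$ never opens, these determine the whole run.

**Lemma 4.** *Let $\mathcal E$ be the event that every query, and the output, of the truncated run has $|s_j|<1/2$ for all links $j$ that are unopened when the point is chosen. For sufficiently large $d_2$, independent of $d_1$, we have $\Pr(\mathcal E)\ge0.9$. On $\mathcal E$, the true and truncated runs agree.*

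*Proof.* By (★), a point chosen before link $j$ opens is chosen independently of $\boldsymbol u_j$. Since $\|\Pi\|\le2X$, Chebyshev's inequality bounds the probability of a violation, for one point and one link, by $16X^2/d_2$. There are at most $J(KN(T+1)+1)$ such pairs, which proves the first statement.

Consider a query on $\mathcal E$, and let $j$ be the counter after its possible increase. All coordinates $s_{j'}$ with $j'>j$ have magnitude below $1/2$. Near the query, they affect neither the weights nor $P_i$. In $Q$, they can affect only the term containing $\omega_{0,j}G_{j+1}\Phi(s_{j+1})$, which exists when $j<J$.

If the query opened link $j$, then $|s_j|<1/2$, so $\omega_{0,j}$ vanishes nearby. Otherwise, either $\xi=0$ or $G_{j+1}$ vanishes nearby. The true and truncated answers therefore agree. Induction over the queries completes the proof. $\square$

**Lemma 5.** *For sufficiently large $d_1$, the following holds on $\mathcal E$ outside an event of probability at most $0.1$. For every $n<k$, a client that opens a link $j$ of block $(m(n),e)$ has at least $n+1$ visits in the rounds $(\tau_{eR^{m(n)}},\tau_j]$.*

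*Proof.* Fix $n$, a block $\mathcal B=(m,e)$ with $m=m(n)$, and a client $i$. Put $j_0=eR^m$. Call a digit *hidden* if it belongs to $\mathcal B$ or to one of its sub-blocks. Let $Y$ contain all randomness except the hidden digits and the other group's signs for those digits.

Given $Y$, the hidden digits are independent. Each is uniform on the positions at which the sign vector of client $i$'s group equals $+1$. Unconditionally, the numbers of these positions are independent copies of $1+\mathrm{Bin}(\Lambda-1,1/2)$, whose reciprocal has mean at most $2/\Lambda$. Hence a $Y$-measurable guess of $z$ specified hidden digits is correct with probability at most $(2/\Lambda)^z$.

A hit on a link of $\mathcal B$ determines, by rounding, $m+1$ hidden digits in each of at least $(1-2\eta)d_1$ coordinates. Take a union bound over coordinate sets. A $Y$-measurable point hits a given link of $\mathcal B$ with probability at most
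$$2^{d_1}\,2^{-(g-4)(m+1)(1-2\eta)d_1}\le2^{-(nB+2)d_1}.\tag{11}$$
Here we used (5) and $2\eta(m+1)(g-4)\le1$.

By (★), the time $\tau_{j_0}$ and all messages sent through that round are $Y$-measurable. If link $j_0$ never opens, there is nothing to prove. Let $\widetilde F_i$ be $\widehat F_i$ with the gates of the links in $\mathcal B$ replaced by zero. This function is also $Y$-measurable, because no other gate involves a hidden digit.

Enumerate all choices of the next $n$ messages to client $i$. For each choice, simulate the client against $\widetilde F_i$ from round $0$. Stop just before its $(n+1)$st visit after $\tau_{j_0}$, or at the end of round $T$. This produces a $Y$-measurable list of at most $K(T+1)2^{nBd}$ queries. By (11), the probability that the list contains a hit on $\mathcal B$ is at most
$$JK(T+1)\,2^{\kappa Jd_2-2d_1}.$$
This tends to zero as $d_1\to\infty$, even after summing over $n$, $\mathcal B$ and $i$.

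On $\mathcal E$, the actual messages are those of the truncated run. Until the client first hits a link of $\mathcal B$, its actual oracle answers equal those of $\widetilde F_i$. If that first hit occurred before its $(n+1)$st visit after $\tau_{j_0}$, it would therefore appear in the list. Opening a link requires a hit, so the lemma follows. $\square$

# C. Proof of Theorem 2

**Message lengths.** By maximality, every point is within $2^a\gamma$ of $\mathcal N_a$. Thus $\|\boldsymbol z_a-\boldsymbol\theta^n\|\le2^{a+1}\gamma$ at every update. A volume comparison shows that a ball of radius $\varrho$ contains at most $(1+2\varrho/(2^a\gamma))^d$ points of $\mathcal N_a$. Consequently:

- Given $\boldsymbol z_{a'}$ with $a<a'\le a+h$, there are at most $(5+2^{h+2})^d\le2^{(h+3)d}$ possibilities for $\boldsymbol z_a$.
- Given $\boldsymbol z_a$, there are at most $7^d$ possibilities for $\boldsymbol z_{a+1}$.
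- Consecutive top anchors are within $3\cdot2^p\gamma$ of each other, leaving at most $7^d$ possibilities for the new one.

Every description therefore has at most $(h+6)d$ bits, whereas $rBd\ge(h+7)d$. For large $d$, the spare $d$ bits cover rounding and headers. A header identifies the level, stage and piece, and says whether to report. Clients that are not selected, or that lack a required earlier piece, receive an idle message.

Whenever an anchor is refreshed, all finer anchors are refreshed too. Downward induction over the stages shows that every ready client knows $\boldsymbol z_a$ and $\boldsymbol z_{a+1}$.

**Estimation error.** The model depends only on earlier reporting sets and gradient samples. By Lemma 7, each new reporting set is independent of these and includes each client independently with probability $\pi_a$. When it is computed, $\boldsymbol v_a$ is thus conditionally unbiased for $\nabla f(\boldsymbol z_a)-\nabla f(\boldsymbol z_{a+1})$.

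We have $\|\boldsymbol z_a-\boldsymbol z_{a+1}\|\le6\cdot2^a\gamma$ and $\lfloor K/2\rfloor\ge K/3$. By Lemma 8, the mean squared error of $\boldsymbol v_a$ is at most
$$\frac{36\cdot4^aL^2\gamma^2+6\sigma^2/K}{N\pi_a}\le72L^2\gamma^2+\frac{12\sigma^2}{bK}.$$
Both anchors stay fixed until $\boldsymbol v_a$ is recomputed. The mean squared error of $\boldsymbol v_p$ is at most $\sigma^2/(bK)$. Summing over the levels gives
$$\mathbb E\|\boldsymbol g^n-\nabla f(\boldsymbol\theta^n)\|\le C(p+1)\big(L\gamma+\sigma/\sqrt{bK}\big).$$

Smoothness gives the usual inequality for a normalized step (Cutkosky & Mehta, 2020):
$$f(\boldsymbol\theta^{n+1})\le f(\boldsymbol\theta^n)-\gamma\|\nabla f(\boldsymbol\theta^n)\|+2\gamma\|\boldsymbol g^n-\nabla f(\boldsymbol\theta^n)\|+L\gamma^2/2.$$
Summing over $n$ and using $p\le\psi$ proves the error bound.

**Number of rounds.** Since $I\ge2^p$, anchor $a$ is refreshed at most $2I/2^a$ times. There are at most $p^2$ stages over all levels. By Lemma 6, each stage uses at most
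$$\frac{2I}{2^{a_m}}\,r\Big(1+2\cdot2^{a_m-p}\frac NS\Big)\le4Ir\Big(1+\frac N{S2^p}\Big)$$
rounds in expectation. The top anchors together use $\mathcal O(I2^{-p}(r+b/N+\log N)N/S)$ rounds in expectation. Finally,
$$r\le\big(\sqrt{\bar\psi}+9\big)(1+1/B),\qquad2^{-p}\le2^{-\bar\psi+9\sqrt{\bar\psi}+10}.$$
These estimates give (4). $\square$

**Proof of Corollary 1.** For a large constant $C'$, run LadderFL with
$$\gamma=\frac\epsilon{C'(1+\psi)L},\qquad I=\lceil C'^2(1+\psi)M\rceil,\qquad b'=C'^2(1+\psi)^2b.$$
The quantity $\psi$ is nondecreasing and $1$-Lipschitz in $\nu$. Replacing $b$ by $b'$ therefore lowers it by at most $\log(b'/b)$, and (4) grows by at most a polynomial in $1+\psi$.

A uniformly chosen iterate has expected gradient norm at most $\epsilon/6$. Stop the algorithm at six times the bound on its expected number of rounds. Two applications of Markov's inequality give success probability at least $2/3$. Hence, for every $B$,
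$$T^\star\le2^{\mathcal O(1+\sqrt\psi)}M\Big[\frac bS+\Big(\log N+\frac1B\Big)\Big(1+\frac{\max\{\sqrt N,N2^{-\psi}\}}S\Big)\Big].\tag{12}$$

If $B\le\frac16\log N$, take $k=3$ in (1). If $b\ge\sqrt N$, take $k=1$. In both cases $\psi\le\frac12\log N$, so (12) matches Theorem 1 within the stated factor.

Item 1 follows from (2). For item 2, we have $\psi\ge\frac12\log N$ exactly when
$$\beta\ge\max_{k\ge2}\frac{k-2}{k(k-1)}=\frac16.$$
For item 3, we have $\psi=\nu$ exactly when $B\ge2\nu/k$ for all $k\ge2$, that is, when $\beta\ge1-\tau$. At or above either threshold, (12) gives the stated bound. Below it, Theorem 1 exceeds that bound by a fixed power of $N$. $\square$

## C.1. Proof of Technical Lemmas

**Lemma 6.** *A slot of density $\pi\le1/2$ can be implemented in at most $1+2\pi N/S$ expected rounds, independently of other slots. Sampling every client at least $z$ times takes $\mathcal O((z+\log N)N/S)$ expected rounds.*

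*Proof.* One round yields $S$ independent uniform clients, possibly with repetitions. To obtain them, draw $S$ independent uniform labels from $\{1,\dots,N\}$ and map the distinct labels into $\mathcal S_t$ by a uniform injection.

For a slot, use a Poisson number of such draws with mean $N\ln\frac1{1-\pi}\le2\pi N$. The clients' counts are independent Poisson variables, each positive with probability $\pi$. Different slots use different rounds.

For the second statement, consider $\lceil8(z+\ln2N)N/S\rceil$ rounds. A Chernoff bound shows that a given client has fewer than $z$ visits with probability at most $1/(2N)$. Each such group of rounds therefore suffices with probability at least $1/2$. $\square$

**Lemma 7.** *The server can thin the ready clients online so that the report indicators of level $a$ are $\mathrm{Bernoulli}(\pi_a)$, independently across clients, levels and refreshes.*

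*Proof.* Fix a client and a level $a$. Number the refreshes of $\boldsymbol z_a$ by $j=0,1,\dots$. Passing a run of stage $m$ is an independent coin toss with success probability $u_m=2^{-r(p-a_m)}$. This coin is redrawn every $2^{mh}$ refreshes.

Put $U_m=\prod_{m'\ge m}u_{m'}$, so that $\pi_a=U_0/2$. If $m'<m$ are stages, then $p-a_{m'}\ge h+1$, and hence $u_{m'}\le2^{-h-1}$. It follows that
$$2^{mh}\pi_a/U_m\le2^{-m-1}.\tag{13}$$

Let $\alpha_m(j)$ be the probability that the current coins of all stages $m'\ge m$ are successes, conditional only on this client's earlier report indicators at level $a$. Beyond the last stage, set $\alpha_m=U_m=1$. If the client is ready, ask it to report with probability $\pi_a/\alpha_0(j)$.

We show by induction on $j$ that $\alpha_0(j)\ge\pi_a$, so this rule is well defined. Suppose the inequality holds at all earlier refreshes. Each earlier report then had conditional probability exactly $\pi_a$.

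If coin $m$ is redrawn at refresh $j$, then $\alpha_m(j)=u_m\alpha_{m+1}(j)$. Otherwise, no coin of a stage $m'\ge m$ is redrawn. In that case, a report at refresh $j-1$ gives $\alpha_m(j)=1$, and the absence of a report gives
$$\alpha_m(j)=\frac{\alpha_m(j-1)-\pi_a}{1-\pi_a}\ge\alpha_m(j-1)-\pi_a.$$
Thus, if $j'\le j$ is the latest redraw of coin $m$,
$$\frac{\alpha_m(j)}{U_m}\ge\frac{\alpha_{m+1}(j')}{U_{m+1}}-\frac{(2^{mh}-1)\pi_a}{U_m}.$$
The subtracted term vanishes for $m=0$. Iterating over the stages and applying (13) yields
$$\frac{\alpha_0(j)}{U_0}\ge1-\sum_{m\ge1}2^{-m-1}=\frac12.$$
This completes the induction.

Each report has probability $\pi_a$ given the earlier reports, so the indicators are independent across refreshes. Different clients and levels use independent coins. $\square$

**Lemma 8.** *For every $0\le a<p$, we have $N\pi_a\ge\frac12\max\{4^a,b\}$.*

*Proof.* Since $p\ge1$, we have $\psi>0$ and $\nu=\log(N/b)$. For $z>0$, define
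$$\Sigma_z(x)=\sum_{m\ge0}\max\{0,x-mz\}.$$
Then $2\pi_a=2^{-r\Sigma_h(p-a)}$. By (1),
$$\Sigma_B(\psi)=\max_{k\ge1}\{k\psi-Bk(k-1)/2\}\le\nu.$$

Our parameters satisfy $h\ge\sqrt{\bar\psi}+1$, $rB<h+8$ and $(r-1)B<\sqrt{\bar\psi}+9$. If $mh<p$, then $m\le\sqrt{\bar\psi}$. For every $0\le j<r$, it follows that
$$(mr+j)B\le mh+9\sqrt{\bar\psi}+9,\qquad\text{so}\qquad p-mh\le\psi-(mr+j)B.$$
Summing over these $m$ and $j$ gives $r\Sigma_h(p)\le\Sigma_B(\psi)\le\nu$. By monotonicity of $\Sigma_h$, we obtain $2N\pi_a\ge b$.

Finally, the function $x\mapsto r\Sigma_h(x)+2(p-x)$ is convex. It equals $2p\le\log N$ at $x=0$, and it is at most $\nu\le\log N$ at $x=p$. Evaluating it at $x=p-a$ gives $2N\pi_a\ge4^a$. $\square$
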